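# FACTORIAL COMPLEXITY OF RADIAL AND CONFORMING SIMPLICIAL DIVISION FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplicial branch and bound method of Thoai, Yamamoto and Yoshise for feasible programs with $p$ linear complementarity constraints and bounded multipliers, started from the simplex that the method prescribes. We determine how many cells it needs in the worst case to reach an $\varepsilon$-optimal solution when the divisions are chosen optimally. Up to factors exponential in $p$, the answer is $p!$ for radial divisions, and $\sqrt{p!}$ if each step may use any face-to-face triangulation of the selected cell. Rectangular division needs at most $2^p$ cells. Both lower bounds hold on one linear bilevel program, where the radial optimum is exactly $(p+1)!$. On that program, a division which is not face-to-face needs at most $4^p$ cells. For exact optimality certificates, lower bounds of the same orders in the exponent hold even with the convex hull relaxation on each cell.

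## 1. Introduction

A mathematical program with $p$ linear complementarity constraints splits into $2^p$ programs with convex feasible sets, one for each way of satisfying the complementarity. Exact methods such as [2, 10] search among these pieces. Thoai, Yamamoto and Yoshise [20] proposed instead to divide the space of slack variables into simplices or rectangles. Their method converges for every exhaustive division process, and it stops after finitely many steps for every positive tolerance. They left open how many steps it takes, and whether a well chosen simplicial rule can compete with enumeration.

Radial division and bisection are the standard branching operations of simplicial and conical algorithms [8, 9, 19]. Their theory mostly concerns particular rules. For longest-edge bisection, the decrease of the diameter is estimated in [12], and degenerating cells are constructed in [1, 14]. Lower bounds that hold for all branching rules are known in integer programming [6]. In geometry, volume estimates give superexponential lower bounds for dividing a cube into simplices [7, 17]. A direct volume estimate cannot succeed for our test problem, because $p+1$ overlapping cells solve it.

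In this article we bound the number of cells under the best possible choice of divisions. A step is called *conforming* if it replaces one cell by a face-to-face triangulation of that cell. Different steps need not agree along common boundaries. We use the initial simplex and the relaxation of [20], a positive tolerance, and feasible problems with bounded multipliers. The results are as follows, where $(T_p)$ is an explicit linear bilevel program solved to any tolerance below 1.

| divisions | least number of cells on $(T_p)$ | sufficient for every problem |
|---|---|---|
| radial | exactly $(p+1)!$ | $2^p\,(p+1)!$ |
| conforming | at least $(2/\pi)^{(p+1)/2}\sqrt{(p+1)!}$ | $(2\pi)^p\sqrt{(p+1)!}$ |
| arbitrary simplicial | at most $4^p$ | as for conforming |
| rectangular | at most $p+1$ | $2^p$ |

Thus, in the worst case, every radial or conforming rule is worse than complete enumeration by a superexponential factor. For exact certificates, this remains true when the relaxation is strengthened to a convex hull (Theorem 4.5). We do not determine the worst case for arbitrary simplicial divisions.

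The middle column expresses a geometric fact. Suppose that a simplex with $n$ vertices is to be cut into simplices, none of which meets all its facets. Repeated radial division needs exactly $n!$ pieces. A triangulation needs $\sqrt{n!}$ pieces up to an exponential factor. An unrestricted dissection needs at most $4^{n-1}$. Dissections of convex 3-polytopes are known to be sometimes smaller than triangulations [3]. In the present problem the ratio is superexponential in the dimension.

The lower bounds come from a potential that depends only on the zero pattern of a cell. Three of its ingredients are borrowed. Moving the vertices of a triangulation within their faces to obtain a cover is the argument of Bliss and Su [4]. Weighted volumes are combined with Hadamard's inequality by Glazyrin [7]. The volume and entropy of a packing polytope measure the remaining work in sorting [11, 18]. The new point is an inequality that can be applied afresh at every node without loss. It therefore passes through trees of any depth, although their leaves do not fit face to face.

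Section 2 states the problem and the method. Section 3 translates the stopping rule into geometry. Sections 4 and 5 contain the lower and the upper bounds, and Section 6 gives an example and numerical values.

## 2. Problem Formulation

We consider the problem

$$
(P)\qquad
\begin{aligned}
\min\quad & f(z,\lambda)\\
\text{s.t.}\quad & z\in Z,\quad (z,\lambda)\in\Omega,\quad Bz+w+b=0,\\
& \lambda\ge 0,\quad w\ge 0,\quad \lambda^\top w=0 .
\end{aligned}
$$

Here $\lambda,w\in\mathbb R^p$, the set $Z$ is compact and convex, $\Omega$ is closed and convex, and $f$ is continuous. Let $\Gamma$ be the set of points satisfying all constraints except $\lambda^\top w=0$. We write $e$ for a vector of ones.

The initial simplex of [20, Section 4.2] is

$$
W=\{w : w\ge\zeta,\ e^\top w\le\theta\},\qquad \zeta_j=\min_\Gamma w_j,\qquad \theta=\max_\Gamma e^\top w. \tag{2.1}
$$

We make the following assumption.

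**(A)** Problem (P) is feasible, $W$ has dimension $p$, and $e^\top\lambda\le c$ on $\Gamma$ for some $c>0$.

Put $n=p+1$ and $\rho=\theta-e^\top\zeta$. The barycentric coordinates

$$
x_j=(w_j-\zeta_j)/\rho\quad(j=1,\dots,p),\qquad x_n=1-x_1-\dots-x_p
$$

identify $W$ with $\Delta=\{x\in\mathbb R^n_+ : e^\top x=1\}$. The *support* of a vector is the set of indices of its positive components.

**Definition 2.1.** A *cell* is a $p$-simplex contained in $W$. A *division* of a cell $S$ is a finite family of at least two cells with union $S$ and pairwise disjoint interiors.

(a) A division is *conforming* if any two of its cells meet in a common face, possibly empty.

(b) Let $s^1,\dots,s^n$ be the vertices of $S$, and let $r=\sum_i\beta_is^i$ be a point of $S$ other than a vertex. The *radial* division at $r$ consists of the cells obtained by replacing $s^i$ with $r$, one for each $i$ with $\beta_i>0$.

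A *division tree* is a finite tree with root $W$ in which the children of each inner node form a division of that node. It is called radial, or conforming, if all its divisions are.

Radial divisions are conforming, and bisections are radial. The leaves of a conforming tree need not form a triangulation of $W$.

The method of [20] with tolerance $\varepsilon>0$ keeps a family $\mathcal R$ of cells, initially $\{W\}$. Each cell $S$ carries the optimal value $\mu(S)$ of the relaxation described in Section 3, with $\mu(S)=+\infty$ if the relaxation is infeasible. One iteration is as follows.

(i) Select $S\in\mathcal R$ with the least $\mu(S)$, and let $(z,\lambda,w)$ solve its relaxation.

(ii) Stop if $\lambda^\top w\le\varepsilon$, or if $\mu(S)$ equals the value of a known feasible point of (P).

(iii) Otherwise replace $S$ in $\mathcal R$ by a division of $S$.

The *size* of a run is $|\mathcal R|$ when it stops. A run of size $N$ solves between $N$ and $2N-1$ relaxations. The divisions may be chosen with full knowledge of the problem and with unlimited computation.

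## 3. Relaxation Problems

For a cell $S$ with vertices $s^1,\dots,s^n$ in $w$-coordinates, the relaxation of [20] is

$$
(P_1(S))\qquad
\begin{aligned}
\min\quad & f(z,\lambda)\\
\text{s.t.}\quad & (z,\lambda,w)\in\Gamma,\quad w\in S,\\
& \lambda=\textstyle\sum_i\lambda^i,\quad \sum_i (s^i)^\top\lambda^i=0,\quad \lambda^i\ge0\ \ (i=1,\dots,n).
\end{aligned}
$$

Let $J(S)$ be the set of indices $j\le p$ such that $w_j>0$ on all of $S$.

**Lemma 3.1.** *A point $(z,\lambda,w)\in\Gamma$ with $w\in S$ is feasible for $(P_1(S))$ if and only if $\lambda_j=0$ for all $j\in J(S)$.*

*Proof.* All products $s^i_j\lambda^i_j$ are nonnegative, so feasibility forces each of them to vanish. For $j\in J(S)$ this gives $\lambda_j=0$. Conversely, for each $j\notin J(S)$ choose a vertex with $s^i_j=0$ and assign all of $\lambda_j$ to $\lambda^i$. □

Call a cell *$\delta$-separated* if, for each $j\le p$, either $x_j>0$ on the whole cell or $x_j\le\delta$ on the whole cell.

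**Lemma 3.2.** *Assume (A).*

(i) *Suppose that, for every leaf $S$ of a division tree, all feasible points of $(P_1(S))$ satisfy $\lambda^\top w\le\varepsilon$. Then the run that divides as the tree prescribes has size at most the number of leaves.*

(ii) *Every $\delta$-separated cell with $\delta\le\varepsilon/(c\rho)$ has the property required of the leaves in (i).*

*Proof.* (i) Since (P) is feasible, the selected cell always has a feasible relaxation. If that cell is a leaf, the run stops. Hence only inner nodes of the tree are divided.

(ii) Suppose $\lambda_j>0$ at a feasible point. By Lemma 3.1, $w_j$ vanishes somewhere on the cell. Then $\zeta_j=0$, and $x_j$ vanishes there too. It follows that $w_j=\rho x_j\le\rho\delta$ on the cell. Summing over $j$ gives $\lambda^\top w\le c\rho\delta$. □

Our test problem is the linear bilevel program

$$
(T_p)\qquad \min\ -e^\top y\quad\text{s.t.}\quad e^\top y\le1,\quad y\in\arg\min\{e^\top y' : y'\in\mathbb R^p_+\}.
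$$

It has the form (P) with $z=w=y$, $Z=\{y\ge0: e^\top y\le1\}$ and $\Omega=\{(y,\lambda):\lambda=e\}$. Its optimal value is $0$, Assumption (A) holds, and (2.1) gives $W=Z$. The problem is trivial in itself, so all the work that we count is caused by the method.

Call a cell *free* if it is disjoint from some facet of $\Delta$. Equivalently, one of $x_1,\dots,x_n$ is positive at all its vertices.

**Theorem 3.3.** *Let $0<\varepsilon<1$, and fix the class of radial, of conforming, or of arbitrary divisions. Within this class, the least size of a run on $(T_p)$ equals the least number of leaves of a division tree whose leaves are all free.*

*Proof.* By Lemma 3.1, the relaxation is infeasible if $J(S)\neq\emptyset$. Otherwise $\mu(S)=-\max_{S}e^\top w\ge-1$, and an optimal solution has $\lambda^\top w=-\mu(S)$.

A cell that is not free therefore has $\mu(S)=-1$. As long as $\mathcal R$ contains such a cell, the selected cell has bound $-1$ and $\lambda^\top w=1$, so the run continues. Hence all cells are free when the run stops.

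Conversely, take a tree with free leaves. For $M>0$ define

$$
\phi(x)=\frac{(x_1,\dots,x_p,Mx_n)}{x_1+\dots+x_p+Mx_n}.
$$

This projective bijection of $\Delta$ preserves supports, convex hulls and affine independence. It maps the tree to a tree of the same class with free leaves. Choose $M$ so large that each leaf on which $x_n>0$ is mapped into $\{x_n\ge1-\varepsilon\}$. On these images, $\lambda^\top w=1-x_n\le\varepsilon$. The images of all other leaves have infeasible relaxations. Lemma 3.2(i) completes the proof. □

## 4. The Lower Bounds

### 4.1. A potential of the zero pattern

We now use the coordinates $x$. For a cell $S$ with vertices $s^1,\dots,s^n\in\Delta$, define the $n\times n$ matrix $A(S)$ by

$$
A(S)_{ji}=1\ \text{ if } s^i_j>0,\qquad A(S)_{ji}=0\ \text{ otherwise}.
$$

Fix a compact set $D\subset\mathbb R^n_+$ such that $0\le u'\le u\in D$ implies $u'\in D$. For $\alpha>0$ put

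$$
K(S)=\{\beta\in\mathbb R^n_+ : A(S)\beta\in D\},\qquad
\Phi_\alpha(S)=\int_{K(S)}\prod_{i=1}^n\beta_i^{\alpha-1}\,d\beta. \tag{4.1}
$$

No column of $A(S)$ is zero, so $K(S)$ is bounded and $\Phi_\alpha(S)$ is finite. Its value does not depend on the order of the vertices.

For a cell $T\subset S$ with vertices $t^1,\dots,t^n$, let $F_T$ be the zero pattern of $T$ relative to $S$. That is, $(F_T)_{ik}=1$ if $s^i$ has a positive coefficient in the barycentric representation of $t^k$, and $(F_T)_{ik}=0$ otherwise. If $t^k_j>0$, then some $s^i$ with a positive coefficient has $s^i_j>0$. Therefore

$$
A(T)\le A(S)F_T\quad\text{entrywise}. \tag{4.2}
$$

We use the theorem of Knaster, Kuratowski and Mazurkiewicz [13] in the following form. If $C_1,\dots,C_n\subset\Delta$ are closed, and every $x\in\Delta$ lies in $C_j$ for some $j$ in the support of $x$, then $C_1,\dots,C_n$ have a common point.

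**Lemma 4.1.** *If $\mathcal D$ is a conforming division of $S$, then the cones $F_T\mathbb R^n_+$, $T\in\mathcal D$, cover $\mathbb R^n_+$.*

*Proof.* Identify $S$ with $\Delta$ through its own barycentric coordinates. Send each vertex $t$ of the division to the barycenter of the smallest face of $\Delta$ containing $t$, and extend this map affinely over each $T\in\mathcal D$. Since the division is conforming, the extensions agree on intersections. They define a continuous map $g:\Delta\to\Delta$.

The images of the vertices of $T$ are positive multiples of the columns of $F_T$, so $g(T)\subset F_T\mathbb R^n_+$. It remains to show that $g$ is onto.

The map $g$ preserves the support of every vertex, and hence of every point. Given $y\in\Delta$, let $C_j=\{x: g_j(x)\ge y_j\}$. If $x$ has support $I$, then

$$
\sum_{j\in I}g_j(x)=1\ge\sum_{j\in I}y_j ,
$$

so $x\in C_j$ for some $j\in I$. A common point $x$ of the sets $C_j$ satisfies $g(x)\ge y$, and thus $g(x)=y$. □

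**Theorem 4.2.** *Let $\mathcal D$ be a division of $S$. The inequality*

$$
\Phi_\alpha(S)\le\sum_{T\in\mathcal D}\Phi_\alpha(T) \tag{4.3}
$$

*holds with $\alpha=1$ if $\mathcal D$ is radial, and with $\alpha=1/2$ if $\mathcal D$ is conforming.*

*Proof.* We first show that, in both cases, each nonsingular $F=F_T$ satisfies

$$
|\det F|\prod_{i=1}^n(F\gamma)_i^{\alpha-1}\le\prod_{k=1}^n\gamma_k^{\alpha-1}\qquad\text{for all }\gamma>0. \tag{4.4}
$$

In the radial case, $F$ is the identity matrix with column $i$ replaced by a 0–1 vector whose $i$th entry is 1. Hence $\det F=1$, which is (4.4) for $\alpha=1$.

In the conforming case, consider the positive definite matrix $F\,\mathrm{diag}(\gamma)F^\top$. Since $F$ is a 0–1 matrix, its $i$th diagonal entry is $\sum_kF_{ik}^2\gamma_k=(F\gamma)_i$. Hadamard's inequality gives

$$
(\det F)^2\prod_k\gamma_k\le\prod_i(F\gamma)_i ,
$$

which is (4.4) for $\alpha=1/2$.

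Next, let $\gamma\ge0$ and $F_T\gamma\in K(S)$. By (4.2),

$$
0\le A(T)\gamma\le A(S)F_T\gamma\in D,
$$

so $\gamma\in K(T)$. The substitution $\beta=F_T\gamma$ and (4.4) now yield

$$
\int_{K(S)\cap F_T\mathbb R^n_+}\prod_i\beta_i^{\alpha-1}\,d\beta\ \le\ \Phi_\alpha(T).
$$

If $F_T$ is singular, the left side is zero and the inequality still holds. Summing over $T$ and applying Lemma 4.1 proves (4.3). □

By induction over the tree, we obtain

$$
\Phi_\alpha(\Delta)\le\sum_{S\text{ a leaf}}\Phi_\alpha(S), \tag{4.5}
$$

with $\alpha=1$ for radial trees and $\alpha=1/2$ for conforming trees.

### 4.2. Free cells

Let $\omega_n$ be the volume of the Euclidean unit ball of $\mathbb R^n$.

**Theorem 4.3.** *Consider a division tree with $N$ leaves, all of them free.*

(i) *If the tree is radial, then $N\ge n!$.*

(ii) *If the tree is conforming, then $N\ge 2^n/\omega_n\ge(2/\pi)^{n/2}\sqrt{n!}$.*

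*Proof.* Take $D=[0,1]^n$. At the root, $A(\Delta)$ is the identity. Hence $K(\Delta)=[0,1]^n$, $\Phi_1(\Delta)=1$ and $\Phi_{1/2}(\Delta)=2^n$.

If $S$ is free, then $A(S)$ has a row of ones, so

$$
K(S)\subset\{\beta\ge0 : e^\top\beta\le1\}.
$$

This gives $\Phi_1(S)\le1/n!$. The substitution $\beta_i=u_i^2$ gives $\Phi_{1/2}(S)\le\omega_n$. The bounds $n!$ and $2^n/\omega_n$ now follow from (4.5).

The last inequality in (ii) says that $a_n=n!\,\omega_n^2/(2\pi)^n\le1$. We have $a_0=1$ and $a_1=2/\pi$. The recursion $\omega_n=(2\pi/n)\,\omega_{n-2}$ gives $a_n=(1-1/n)\,a_{n-2}$, which proves it. □

**Theorem 4.4.** *Let $0<\varepsilon<1$. The least size of a run on $(T_p)$ with radial divisions is exactly $(p+1)!$. Every run on $(T_p)$ with conforming divisions has size at least $(2/\pi)^{(p+1)/2}\sqrt{(p+1)!}$.*

*Proof.* The lower bounds follow from Theorems 3.3 and 4.3.

For the radial upper bound, divide $\Delta$ at its barycenter. Divide each child at the barycenter of the facet of $\Delta$ that it contains, and continue in this way down to the edges. This radial tree ends in the barycentric subdivision, which has $n!$ cells. The supports of the vertices of each cell form a chain, so they share an index and the cell is free. Theorem 3.3 applies. □

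The lower bounds do not depend on the selection rule or on early knowledge of the optimal solution. They hold as soon as the least bound in $\mathcal R$ exceeds its initial value $-1$ by any amount.

### 4.3. The convex hull relaxation

A stronger relaxation would solve $(T_p)$ at the root. We show that factorial growth nevertheless persists on another problem, when an exact certificate is required.

Suppose that $\Omega=\{(z,\lambda):\lambda\in\Lambda\}$ for a polytope $\Lambda\subset\mathbb R^p_+$. Let $\mu^*(S)$ be the minimum of $f$ subject to

$$
z\in Z,\qquad Bz+w+b=0,\qquad (\lambda,w)\in\operatorname{conv}\{(\lambda',w')\in\Lambda\times S:\lambda'^\top w'=0\}.
$$

This is the strongest convex relaxation of the conditions $\lambda\in\Lambda$, $w\in S$ and $\lambda^\top w=0$.

For $p\ge3$ let $k=\lfloor p/\ln p\rfloor$, and consider the linear problem

$$
(T'_p)\qquad
\begin{aligned}
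\min\quad&-t\\
\text{s.t.}\quad& 0\le u\le w,\quad e^\top w\le1,\quad u\le te,\quad e^\top u=(k+1)t,\\
&0\le\lambda\le e,\quad e^\top\lambda=p-k,\quad \lambda^\top w=0,
\end{aligned}
$$

with $z=(w,u,t)$. Again $W=\{w\ge0: e^\top w\le1\}$.

**Theorem 4.5.** *The optimal value of $(T'_p)$ is $0$. Suppose that all $N$ leaves of a division tree satisfy $\mu^*(S)\ge0$. Then*

$$
N\ge\Big(\frac{p}{3\ln p}\Big)^{\alpha p},
$$

*with $\alpha=1$ if the tree is radial and $\alpha=1/2$ if it is conforming. There is such a radial tree with $(p+1)!$ leaves.*

*Proof.* Call $w\in W$ *sparse* if at most $k$ of $w_1,\dots,w_p$ are positive. A point $w$ has a complementary $\lambda\in\Lambda$ if and only if it is sparse. It can be completed to a point of $Z$ with $t>0$ if and only if it is not sparse. So the optimal value is $0$. Moreover, $\mu^*(S)\ge0$ holds if and only if all convex combinations of sparse points of $S$ are sparse.

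In a cell of the barycentric subdivision the supports of all points form a chain, so this condition holds. This proves the last assertion.

Now let $S$ be any cell with $\mu^*(S)\ge0$. If $S$ has sparse vertices, their average is sparse. They therefore lie in a coordinate subspace of dimension $k$, and there are at most $k+1$ of them. Let $d_i\ge1$ be the number of ones in column $i$ of $A(S)$. At least $p-k$ of the numbers $d_i$ are at least $k+1$.

Take $D=\{v\in\mathbb R^n_+: e^\top v\le1\}$. Then $K(S)=\{\beta\ge0:\sum_id_i\beta_i\le1\}$, and rescaling the variables gives

$$
\Phi_\alpha(S)=\Phi_\alpha(\Delta)\prod_id_i^{-\alpha}\le\Phi_\alpha(\Delta)\,(k+1)^{-\alpha(p-k)}.
$$

By (4.5), $N\ge(k+1)^{\alpha(p-k)}$. Finally,

$$
(k+1)^{p-k}\ge\Big(\frac p{\ln p}\Big)^{p-p/\ln p}\ge\Big(\frac p{\ln p}\Big)^{p}p^{-p/\ln p}\ge\Big(\frac p{3\ln p}\Big)^p. \qquad\square
$$

## 5. The Upper Bounds

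Throughout this section $0<\delta<1$. The numbers of cells will not depend on $\delta$. By Lemma 3.2, the resulting bounds depend neither on the tolerance nor on the problem data.

### 5.1. Radial division

**Theorem 5.1.** *There is a radial tree with $2^p(p+1)!$ leaves, all of them $\delta$-separated.*

*Proof.* Begin with the barycentric subdivision, as in Theorem 4.4. Consider one of its cells, and number the coordinates so that its vertices $v^1,\dots,v^n$ have supports $\{1\},\{1,2\},\dots,\{1,\dots,n\}$. We bisect in the order used by Maubach [15], but not at midpoints.

Suppose that the vertices $v^i$ still present in the current cell are $v^a,\dots,v^b$ with $a<b$. Divide at

$$
r^{ab}=(1-\delta)v^a+\delta v^b .
$$

One child loses $v^a$ and the other loses $v^b$. After $p$ levels there are $2^p$ cells. Each retains a single vertex $v^k$, and its other vertices are points $r^{ab}$ with $a\le k\le b$.

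For $j\le k$, the coordinate $x_j$ is positive at all these vertices. For $j>k$, it vanishes at $v^k$ and at each $v^a$ with $a\le k$, so it is at most $\delta$ at all of them. □

### 5.2. Conforming division

We need a small triangulation of the cube as a tool. The bound $O(0.816^p\,p!)$ of [16] is not sufficient, so we include a proof of the estimate that we use. It follows the usual method for counting the facets of a random polytope.

We use the following standard facts on regular triangulations [5, Chapter 2]. Generic heights $h_v$ on the vertices of a polytope define a triangulation. Its full-dimensional simplices are the affine bases $\sigma$ for which the affine function agreeing with $h$ on $\sigma$ lies strictly below $h$ at all other vertices. Its restriction to a face is the triangulation defined by the heights on that face.

**Lemma 5.2.** *Give the vertices of $[0,1]^p$ independent heights with $\Pr(h_v>t)=\exp(-\exp t)$. The expected number of $p$-simplices in the resulting triangulation is at most $\pi^p\sqrt{(p+1)!}\,/(p+1)$.*

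*Proof.* For $p+1$ vertices $\sigma=(v^0,\dots,v^p)$, let $d(\sigma)$ be the absolute value of the determinant with columns $(1,v^i)$. Suppose $d(\sigma)>0$. The heights on $\sigma$ then correspond bijectively to the affine functions $\ell(v)=t+y^\top v$, with Jacobian $d(\sigma)$. Hence $\sigma$ occurs in the triangulation with probability

$$
d(\sigma)\int_{\mathbb R^p}\!\int_{\mathbb R}\exp\Big(\sum_{v\in\sigma}\ell(v)-\sum_{u\in\{0,1\}^p}\exp\ell(u)\Big)\,dt\,dy .
$$

Let $m_y$ be the probability distribution on $\{0,1\}^p$ proportional to $\exp(y^\top v)$. Substituting $\tau=\sum_u\exp\ell(u)$ for $t$ turns this probability into

$$
p!\;d(\sigma)\int_{\mathbb R^p}\prod_{v\in\sigma}m_y(v)\,dy .
$$

Summing over unordered sets $\sigma$, we find that the expected number of simplices is

$$
\frac1{p+1}\int_{\mathbb R^p}\mathbb E_y\,d(v^0,\dots,v^p)\,dy, \tag{5.1}
$$

where the $v^i$ are drawn independently from $m_y$.

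Under $m_y$ the coordinates are independent, with means $q_j=1/(1+\exp(-y_j))$. The Cauchy–Binet formula gives

$$
\mathbb E_y\,d^2=(p+1)!\,\det\mathbb E_y\big[(1,v)(1,v)^\top\big]=(p+1)!\prod_{j=1}^pq_j(1-q_j).
$$

Insert $\mathbb E_y d\le(\mathbb E_y d^2)^{1/2}$ into (5.1). The lemma follows from

$$
\int_{\mathbb R}\sqrt{q_j(1-q_j)}\,dy_j=\int_0^1\frac{dq}{\sqrt{q(1-q)}}=\pi. \qquad\square
$$

**Theorem 5.3.** *There is a conforming division of $\Delta$ into at most $(2\pi)^p\sqrt{(p+1)!}$ cells, all of them free and $\delta$-separated.*

*Proof.* The set $X=\{u\in[0,1]^n:\max_ju_j=1\}$ is a union of $n$ cubes of dimension $p$. The hyperplanes $u_j=\delta$ cut it into $n2^p$ boxes that meet face to face.

Give all vertices of the boxes independent heights as in Lemma 5.2, and triangulate each box accordingly. These triangulations agree on common faces, so they form a triangulation of $X$. Each box is an affine image of $[0,1]^p$. Hence the expected number of simplices is at most

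$$
n2^p\cdot\frac{\pi^p\sqrt{(p+1)!}}{p+1}=(2\pi)^p\sqrt{(p+1)!}.
$$

Fix generic heights for which this bound is met.

The map $u\mapsto u/e^\top u$ is a bijection from $X$ to $\Delta$ and is projective on each box. It therefore carries the triangulation to a conforming division of $\Delta$. On a given box, each $j$ satisfies either $u_j\ge\delta$ throughout or $u_j\le\delta$ throughout. In the first case $x_j>0$ on the image. In the second case $x_j\le\delta$, since $e^\top u\ge1$. The first case occurs for the index with $u_j=1$, so every cell is also free. □

### 5.3. Rectangles and overlapping cells

The rectangular version of the method starts from the bounding box of the vectors $w$ occurring in $\Gamma$. On a rectangle with lower corner $\underline s$, it replaces complementarity by $\lambda^\top\underline s=0$. This is again the condition of Lemma 3.1.

**Theorem 5.4.** *Assume (A), and let $\varepsilon>0$.*

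(i) *There is a run with rectangular divisions of size at most $2^p$. On $(T_p)$ there is one of size at most $p+1$.*

(ii) *If the simplices of a division are allowed to overlap, there is a run of size at most $4^p$.*

*Proof.* (i) For $j=1,\dots,p$ in turn, cut at $w_j=\varepsilon/c$ whenever this hyperplane crosses the rectangle. On a final rectangle, $\lambda_j>0$ implies $w_j\le\varepsilon/c$, so $\lambda^\top w\le\varepsilon$. The argument of Lemma 3.2(i) applies. On $(T_p)$ the upper part of each cut is infeasible and is never selected, so at most $p$ cuts are made.

(ii) For $J\subset\{1,\dots,p\}$, intersect the simplex $\{x\in\Delta: x_j\ge\delta/p\ (j\in J)\}$ with the half-space

$$
\sum_{j\le p,\ j\notin J}x_j\le\delta .
$$

These $2^p$ sets cover $\Delta$, and every cell inside one of them is $\delta$-separated.

To split such a set into cells, start from the simplex and repeatedly divide at a point where an edge strictly crosses the bounding hyperplane. Each step reduces by one the number of vertices off the hyperplane. The depth is therefore at most $p$, and at most $2^p$ cells arise. Keep those in the half-space, and conclude as in Lemma 3.2. □

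### 5.4. Nonconforming division

Lemma 4.1 uses the face-to-face property. We now show that Theorem 4.3 fails by a superexponential factor without it, even though the cells do not overlap.

**Theorem 5.5.** *There is a division of $\Delta$ into at most $4^{n-1}$ free cells. Consequently, for $0<\varepsilon<1$, there is a run of size at most $4^p$ on $(T_p)$.*

*Proof.* We split $\mathbb R^m_+$ into $L(m)\le4^{m-1}$ simplicial cones with disjoint interiors, so that on each cone some coordinate is positive except at the origin. For $m=1$ we take $L(1)=1$.

For $m\ge2$, put $a=\lceil m/2\rceil$ and $b=\lfloor m/2\rfloor$, and write $x=(x',x'')\in\mathbb R^a_+\times\mathbb R^b_+$. The part of the orthant with $e^\top x''\le e^\top x'$ is the union of the cones

$$
\widehat C=\{(x',x''): x'\in C,\ x''\ge0,\ e^\top x''\le e^\top x'\},
$$

where $C$ runs through the $L(a)$ cones already constructed in $\mathbb R^a_+$. The cones $\widehat C$ have disjoint interiors. A coordinate that is positive on $C\setminus\{0\}$ is positive on $\widehat C\setminus\{0\}$, because $x'=0$ forces $x''=0$.

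The section of $\widehat C$ by $e^\top x'=1$ is the product of an $(a-1)$-simplex and a $b$-simplex. Its staircase triangulation has $\binom{m-1}{b}$ simplices [5, Section 6.2], and it splits $\widehat C$ into that many simplicial cones.

Treat the part $e^\top x'\le e^\top x''$ symmetrically. Then

$$
L(m)=\binom{m-1}{b}L(a)+\binom{m-1}{a}L(b)\le\binom ma4^{a-1}\le2^{m-1}\cdot2^{m-1}. \tag{5.2}
$$

Take $m=n$ and intersect the cones with $\Delta$. The second assertion follows from Theorem 3.3. □

### 5.5. The worst case

Let $N_{\rm rad}(p)$ be the least $N$ with the following property: for every problem (P) with $p$ complementarity pairs that satisfies (A), and for every $\varepsilon>0$, some run from the simplex (2.1) with radial divisions has size at most $N$. Define $N_{\rm con}(p)$ in the same way for conforming divisions.

**Theorem 5.6.** *For every $p\ge1$,*

$$
(p+1)!\ \le\ N_{\rm rad}(p)\ \le\ 2^p\,(p+1)!,
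$$

$$
(2/\pi)^{(p+1)/2}\sqrt{(p+1)!}\ \le\ N_{\rm con}(p)\ \le\ (2\pi)^p\sqrt{(p+1)!}.
$$

*Proof.* The lower bounds are Theorem 4.4. The upper bounds follow from Theorems 5.1 and 5.3 and Lemma 3.2, with $\delta=\min\{1/2,\ \varepsilon/(c\rho)\}$. □

**Remark 5.7.** The cells of Theorem 5.5 are free but need not be $\delta$-separated, so that construction does not apply to all problems. We do not know whether nonconforming divisions without overlap achieve size $2^{O(p)}$ on every problem satisfying (A). Our lower bounds are proved for the initial simplex (2.1), and we make no claim about larger initial simplices.

## 6. Illustrative Example and Numerical Values

Let $p=2$. Denote the vertices of $\Delta$ by $e^1,e^2,e^3$ and the midpoints of its edges by $m^{12},m^{13},m^{23}$.

Take $D=[0,1]^3$, so that $\Phi_1(\Delta)=1$. Dividing at any interior point of the edge $[e^1,e^2]$ gives two cells with

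$$
K=\{\beta\ge0:\beta_1+\beta_2\le1,\ \beta_3\le1\},\qquad \Phi_1=1/2 .
$$

A free cell has $\Phi_1=1/6$. Each half therefore needs three free cells under further radial division, wherever the first point was placed.

Theorem 5.5 uses only five cells. With $q=(1/4,1/4,1/2)$, they are

$$
[e^3,m^{13},m^{23}],\quad[e^1,m^{12},q],\quad[e^1,q,m^{13}],\quad[e^2,m^{12},q],\quad[e^2,q,m^{23}].
$$

The point $q$ lies inside an edge of the first cell, so the division is not conforming. The map of Lemma 4.1 would move $q$ to the barycenter of $\Delta$ and open a triangular gap along that edge. This gap accounts for the missing sixth cell.

Table 1 lists the bounds for $(T_p)$. The conforming column is $2^n/\omega_n$, and the column for arbitrary divisions is $L(n)$ from (5.2).

TABLE 1. Least size of a run on $(T_p)$, $0<\varepsilon<1$

| $p$ | radial | conforming | arbitrary simplicial | rectangular |
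|---|---|---|---|---|
| 7 | $40320$ | $\ge 64$ | $\le 840$ | $\le 8$ |
| 15 | $\approx2.1\cdot10^{13}$ | $\ge2.7\cdot10^{5}$ | $\le1.1\cdot10^{7}$ | $\le16$ |
| 31 | $\approx2.6\cdot10^{35}$ | $\ge9.9\cdot10^{14}$ | $\le6.5\cdot10^{15}$ | $\le32$ |
| 63 | $\approx1.3\cdot10^{89}$ | $\ge5.9\cdot10^{38}$ | $\le1.2\cdot10^{34}$ | $\le64$ |
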